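\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A.\arabic{assump}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\BR}{\mathrm{BR}_2}
\newcommand{\Gt}{\widetilde G}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Asymmetric Nash Seeking in Monotone Games:\\
The Optimal Number of Best--Response Queries Is $\Theta(\kappa^{3/2}\log(1/\varepsilon))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who knows its own cost, but sees its opponent only through best responses, has less information than a standard equilibrium solver requires. This paper determines what the missing information costs in two-player strongly monotone games with convex constraints. For condition number $\kappa$, we prove that $\Theta(\kappa^{3/2}\log(1/\varepsilon))$ response queries are necessary and sufficient for a deterministic method to reach relative accuracy $\varepsilon$, uniformly in the dimension. This lies strictly between the order $\kappa$ attained with both players' gradients and the order $\kappa^2$ guaranteed by the projected gradient-response iteration. The upper bound covers nonlinear general-sum games, needs no dominance condition, and queries only feasible decisions. It rests on a structural fact: eliminating a best-responding opponent leaves an operator whose Jacobians have numerical range inside a parabola. We turn this fact into an inequality along arbitrary trajectories and use it to analyze a momentum method with fractional damping. The lower bound holds for quadratic games, even when computation with the player's own model is free.
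\end{abstract}

\section{Introduction}

An autonomous agent that plans around another decision-maker usually has a detailed model of itself and a limited view of its counterpart. It may be able to propose a decision and observe or simulate the reaction, without learning the objective behind that reaction. If each probe is expensive, the number of probes needed to find a Nash equilibrium is the natural measure of difficulty.

When the whole game is available, the standard tractable class is that of monotone games~\cite{Rosen,FP}. If the pseudo-gradient is $\mu$-strongly monotone and $L$-Lipschitz, the extragradient method reaches relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps, where $\kappa=L/\mu$~\cite{Tseng}. Each step uses the gradient of every player's cost.

Methods built on best responses need less information, but monotonicity does not ensure their convergence. Discrete best-response dynamics can oscillate in strongly monotone games~\cite{PO}, and continuous ones can have attracting periodic orbits~\cite{Ghosh}. Proximal corrections~\cite{Correct} change the players' subproblems, which is not possible for an opponent who only answers its own problem.

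Rabbani, Mojahed, and Nazari~\cite{RMN,RMN0} formulated an intermediate information structure. Player~1 knows its own model and evaluates Player~2's response map $\BR$. In~\cite{RMN}, they prove that a projected gradient-response iteration converges linearly under a dominance condition: the strong convexity modulus of Player~1's cost must exceed $L_{12}L_2$, the product of the cross-Lipschitz constant of its gradient and the Lipschitz constant of $\BR$. They list less conservative conditions as future work.

This paper asks how many response queries this information structure requires in monotone games, where $L_{12}L_2$ can be arbitrarily large. Two bounds follow from known results. Substituting $\BR$ into Player~1's gradient gives an operator that is $\mu$-strongly monotone and $(\mu/L^2)$-cocoercive. The iteration of~\cite{RMN} therefore needs $O(\kappa^2\log(1/\varepsilon))$ queries, and this order cannot be improved for general operators with these two properties~\cite{ParkRyu}. In zero-sum games the operator is a gradient, and Nesterov's method~\cite{Nesterov} needs only $O(\kappa\log(1/\varepsilon))$ queries. We are not aware of an earlier result that closes the gap for general-sum games. We show that the correct exponent is $3/2$.

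The exponent comes from a parabolic bound on the rotational part of the reduced operator. For linear problems, such spectral information can be exploited by Chebyshev iteration~\cite{Manteuffel}, and Azizian et al.~\cite{Azizian} developed this idea for games. Spectral arguments do not give global guarantees for nonlinear problems. Accelerated methods for the sum of a gradient and a monotone operator~\cite{CLO} do, but they need separate access to the two parts, and no such splitting is available here. Our main technical contribution is a trajectory inequality that replaces it.

Several tools are borrowed. The inequality is a multiplier condition in the sense of Zames and Falb~\cite{ZF,LRP}, and the parabolic bound is related to angle-boundedness~\cite{BH}. Our proof uses the extension of Caffarelli and Silvestre~\cite{CS}. The outer loops of the algorithm adapt recursive regularization~\cite{AZ,LOZ} and the hybrid proximal extragradient method~\cite{SS}. The lower bound uses the tridiagonal chain and rotation argument of~\cite{Nemirovsky,Nesterov}.

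The contributions are as follows, with $L_1$ the smoothness of Player~1's cost and $L_G=L_1+L_{12}L_2$.
\begin{itemize}
\item We prove the parabolic Jacobian bound (Theorem~\ref{thm:structure}) and derive from it a circulation inequality for arbitrary sequences of decisions (Theorem~\ref{thm:circ}).
\item We give a method that converges globally using $O(\mu^{-1}\sqrt{L_1L_G}\log(1/\varepsilon))$ response queries (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all deterministic methods whenever $2\mu\le L_1\le L_{12}L_2$ (Theorem~\ref{thm:lower}). The exponent $3/2$ follows (Corollary~\ref{cor:kappa}).
\end{itemize}

\section{Problem Formulation and Information Structure}

Player~1 chooses $x\in\X_1$ to minimize $J_1(x,y)$, and Player~2 chooses $y\in\X_2$ to minimize $J_2(x,y)$. The pseudo-gradient is $F=(F_1,F_2)=(\nabla_xJ_1,\nabla_yJ_2)$. All norms are Euclidean.

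\begin{assump}\label{a:sets}
The sets $\X_1,\X_2$ are nonempty, convex, and compact. The costs are continuously differentiable on a neighborhood of $\X=\X_1\times\X_2$.
\end{assump}

\begin{assump}\label{a:lip}
On $\X$, the map $F_1$ is $L_1$-Lipschitz in $x$ and $L_{12}$-Lipschitz in $y$.
\end{assump}

\begin{assump}\label{a:br}
The response $\BR(x)=\arg\min_{y\in\X_2}J_2(x,y)$ is single-valued and $L_2$-Lipschitz on $\X_1$.
\end{assump}

\begin{assump}\label{a:mono}
For some $\mu\in(0,L_1]$ and all $z=(x,y)$ and $z'=(x',y')$ in $\X$,
\[
\ip{F(z)-F(z')}{z-z'}\ge\mu\|x-x'\|^2 .
\]
\end{assump}

Assumptions~\ref{a:lip} and~\ref{a:br} are those of~\cite{RMN}. Assumption~\ref{a:mono} takes the place of dominance and puts no upper limit on $L_{12}L_2$. It implies that each cost is convex in the player's own decision. By passing to affine hulls, we assume that both feasible sets have nonempty interior.

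Player~1 knows $J_1$, $\X_1$, and the four constants. A \emph{query} submits a point $x\in\X_1$ and returns $\BR(x)$. It therefore reveals one value of the reduced operator
\[
G(x)\triangleq F_1(x,\BR(x)).
\]
The Nash equilibria are the pairs $(x^\star,\BR(x^\star))$ with
\begin{equation}\label{eq:nash}
0\in G(x^\star)+N_{\X_1}(x^\star),
\end{equation}
where $N_{\X_1}$ is the normal cone. Given $x^0\in\X_1$, the goal is a point $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon\|x^0-x^\star\|$.

Let $\Pi$ be the projection onto $\X_1$, and set
\[
L_G\triangleq L_1+L_{12}L_2,\qquad \beta\triangleq\sqrt{L_1L_G}.
\]
The letter $C$ and the symbols $\lesssim$ and $\asymp$ refer to universal constants.

\section{Uniqueness \& Structure of the Reduced Operator}

This section shows that $G$ is much closer to a gradient field than a general monotone operator is. Where $G$ is differentiable, define
\[
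h(u)\triangleq\ip{\nabla G\,u}{u},\quad
\varpi(u,v)\triangleq\ip{\nabla G\,u}{v}-\ip{\nabla G\,v}{u}.
\]

\begin{theorem}[Uniqueness and parabolic bound]\label{thm:structure}
Under Assumptions~\ref{a:sets}--\ref{a:mono}, $G$ is $\mu$-strongly monotone and $L_G$-Lipschitz, and the Nash equilibrium exists and is unique. At almost every point of $\X_1$, for all $u,v$ and all $\tau>0$,
\begin{equation}\label{eq:parabola}
|\varpi(u,v)|\le\tau\big(h(u)+h(v)\big)+\frac{L_1}{\tau}\big(\|u\|^2+\|v\|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
The Lipschitz bound follows from Assumptions~\ref{a:lip} and~\ref{a:br}. Let $z=(x,y)$ and $z'=(x',y')$ lie on the graph of $\BR$. Adding Player~2's two optimality conditions gives $\ip{F_2(z)-F_2(z')}{y-y'}\le0$. Assumption~\ref{a:mono} then yields strong monotonicity of $G$, so~\eqref{eq:nash} has exactly one solution~\cite{FP}.

To prove~\eqref{eq:parabola}, we first smooth the game. For a continuous map $\Psi$ on a convex body, fix a smooth probability density $\phi$ with compact support in the interior, and let
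\begin{equation}\label{eq:mollify}
\Psi_\delta(z)=\int\Psi\big((1-\delta)z+\delta w\big)\phi(w)\,dw .
\end{equation}
This map is smooth on a neighborhood of the body and tends uniformly to $\Psi$ as $\delta\to0$. In particular, $F_\delta$ is monotone. The diagonal blocks of its Jacobian are symmetric, because $F_1$ and $F_2$ are partial gradients. The first block has norm at most $L_1$.

Let $b\ge0$ be a smooth barrier for $\X_2$ with positive definite Hessian, for example the volume of the polar body of $\X_2-y$. The equation
\[
F_{\delta,2}(x,y)+\delta\nabla b(y)=0
\]
has a unique solution $y_\delta(x)$, which is smooth in $x$. For every interior point $y'$ of $\X_2$, convexity of $b$ gives
\[
\ip{F_{\delta,2}(x,y_\delta)}{y_\delta-y'}\le\delta\, b(y').
\]
Hence every limit point of $y_\delta(x)$ is a best response, and $y_\delta(x)\to\BR(x)$. The maps $G^\delta(x)=F_{\delta,1}(x,y_\delta(x))$ thus converge to $G$ boundedly and pointwise.

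Let $\mathcal M$ be the Jacobian of $F_\delta+(0,\delta\nabla b)$ at $(x,y_\delta(x))$, and let $\mathcal S\succeq0$ be its symmetric part. Write $\bar u=(u,\nabla y_\delta\,u)$ and $u_0=(u,0)$. Differentiating the equation for $y_\delta$ gives $\mathcal M\bar u=(\nabla G^\delta u,0)$. Therefore $\ip{\mathcal S\bar u}{\bar u}=\ip{\nabla G^\delta u}{u}$, and
\begin{align*}
2\ip{\mathcal S\bar u}{v_0}={}&\ip{\nabla G^\delta u}{v}+\ip{\mathcal M_{11}v}{u}\\
&-\ip{\mathcal M_{22}\nabla y_\delta\,v}{\nabla y_\delta\,u}.
\end{align*}
The last two terms are symmetric in $u$ and $v$. So, for $G^\delta$,
\[
\varpi(u,v)=2\ip{\mathcal S\bar u}{v_0}-2\ip{\mathcal S\bar v}{u_0}.
\]
Since $\mathcal S\succeq0$, we have
\[
2|\ip{\mathcal S\bar u}{v_0}|\le\tau\ip{\mathcal S\bar u}{\bar u}+\tau^{-1}L_1\|v\|^2,
\]
and likewise with $u,v$ exchanged. This proves~\eqref{eq:parabola} for $G^\delta$. For fixed $u,v,\tau$, the claim is a pair of linear inequalities in the Jacobian. They pass to the limit in the sense of distributions, and so hold almost everywhere for the Lipschitz map $G$.
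\end{proof}

In geometric terms, the numerical range of $\nabla G$ lies in the parabola $(\operatorname{Im}w)^2\le4L_1\operatorname{Re}w$. A sensitive opponent can stretch the operator along the real axis, but it cannot widen the parabola.

Applying~\eqref{eq:mollify} to $G$ gives smooth monotone $L_G$-Lipschitz maps that satisfy~\eqref{eq:parabola} everywhere on $\X_1$. We may therefore assume that $G$ is smooth when proving an inequality that involves finitely many of its values. Taking unit vectors and $\tau=\sqrt{L_1/L_G}$ in~\eqref{eq:parabola} gives
\begin{equation}\label{eq:curl}
|\varpi(u,v)|\le4\beta\|u\|\,\|v\|.
\end{equation}

It is convenient to work with
\[
\Gt(x)\triangleq G(x)+L_1x ,
\]
which is $2L_G$-Lipschitz and also satisfies~\eqref{eq:parabola} and~\eqref{eq:curl}. Splitting $\nabla G$ into symmetric and skew parts gives $\|\nabla G\,u\|\le\sqrt{L_Gh(u)}+2\beta\|u\|$. Hence
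\[
\|\nabla\Gt u\|^2\le L_G\big(\sqrt{h(u)}+3\sqrt{L_1}\|u\|\big)^2\le10L_G\ip{\nabla\Gt u}{u}.
\]
Integrating along a segment shows that $\Gt$ is cocoercive:
\begin{equation}\label{eq:coco}
\|\Gt(x)-\Gt(x')\|^2\le10L_G\ip{\Gt(x)-\Gt(x')}{x-x'}.
\end{equation}

We next need notation for square-summable vector sequences indexed by $\mathbb Z$. We use the $\ell_2$ inner product and identify a convolution operator with its Fourier symbol. Let $(\Delta\xi)_t=\xi_t-\xi_{t-1}$, so that $\Delta=1-e^{-i\omega}$. Put $s=|\Delta|\in[0,2]$, and note that $\operatorname{Re}\Delta=s^2/2$. Define
\[
[\xi]_j\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}s^j\|\hat\xi(\omega)\|^2d\omega .
\]
Thus $[\xi]_0=\|\xi\|^2$, $[\xi]_2=\|\Delta\xi\|^2$, and $[\xi]_4=\|\Delta^2\xi\|^2$.

Fractional powers of $\Delta$ are defined by the binomial series and are causal. In particular, $\Delta^{3/4}=1-\sum_{k\ge1}a_ke^{-ik\omega}$, where $a_k\asymp k^{-7/4}$ and $\sum_k a_k=1$. Let $\Lambda\triangleq\operatorname{Re}\Delta^{3/4}$. Since $|\arg\Delta^{3/4}|\le3\pi/8$,
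\begin{equation}\label{eq:Lambda}
\tfrac13s^{3/4}\le\Lambda\le s^{3/4}.
\end{equation}
In the time domain,
\begin{equation}\label{eq:Lform}
\ip{g}{\Lambda\eta}=\frac12\sum_{k\ge1}a_k\sum_t\ip{g_t-g_{t-k}}{\eta_t-\eta_{t-k}}.
\end{equation}

A gradient field has zero circulation around every closed path. The next theorem bounds the circulation of $\Gt$.

\begin{theorem}[Circulation inequality]\label{thm:circ}
Let $q_t\in\X_1$, with $q_t=x^\circ$ for all but finitely many $t$. Put $\eta_t=q_t-x^\circ$ and $g_t=\Gt(q_t)-\Gt(x^\circ)$. For every $\theta>0$,
\begin{equation}\label{eq:circ}
\ip{g}{\Delta\eta}+\theta\ip{g}{\Lambda\eta}\ge-C\Big(\frac{L_1}{\theta}[\eta]_{5/4}+\beta[\eta]_2\Big).
\end{equation}
\end{theorem}

\begin{proof}
Assume that $G$ is smooth, translate so that $x^\circ=0$, and write $g(x)=\Gt(x)-\Gt(0)$.

\emph{Step 1: a spanning surface.} Let $q(t)$, $t\in\R$, equal $q_k$ on $[k-\frac12,k+\frac12)$. For $r>0$, let $u(\cdot,r)$ be the convolution of $q$ with the probability density proportional to $r^{3/4}(t^2+r^2)^{-7/8}$. Then $u$ takes values in $\X_1$.

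This is the Caffarelli--Silvestre extension~\cite{CS}. It satisfies
\begin{equation}\label{eq:ext}
\operatorname{div}(r^{1/4}\nabla u)=0,\qquad \hat u(\omega,r)=\Theta(r|\omega|)\,\hat q(\omega),
\end{equation}
where $\Theta(0)=1$ and $\Theta(z)$ is a multiple of $z^{3/8}\mathcal K_{3/8}(z)$, with $\mathcal K$ the modified Bessel function. The standard asymptotics of $\mathcal K$ give
\begin{equation}\label{eq:Theta}
|\Theta(z)|+z^{1/4}|\Theta'(z)|\lesssim e^{-z/2},\quad |1-\Theta(z)|\lesssim z^{3/4}.
\end{equation}
Moreover, $z^{1/4}\Theta'(z)\to-c_0$ as $z\to0$, for a constant $c_0>0$.

\emph{Step 2: dissipation on the surface.} Define
\[
\mathcal D=\int_0^\infty\!\!\int_\R r^{1/4}\big(\ip{\nabla\Gt u_r}{u_r}+\ip{\nabla\Gt u_t}{u_t}\big)\,dt\,dr,
\]
where the Jacobian is evaluated at $u(t,r)$. By~\eqref{eq:ext} and integration by parts, $\mathcal D$ is the difference between the limits of $\int\ip{g(u)}{r^{1/4}u_r}\,dt$ as $r\to\infty$ and as $r\to0$. The first limit is zero, because $g(u)$ is bounded in $L^2$ and $\|r^{1/4}u_r\|_{L^2}\lesssim r^{-3/4}\|q\|_{L^2}$.

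For the second limit, note that the step function $q$ belongs to the Sobolev space $H^{3/8}$. As $r\to0$, dominated convergence gives $r^{1/4}u_r\to-c_0|\partial_t|^{3/4}q$ in $H^{-3/8}$. Since $g$ is Lipschitz, $g(u(\cdot,r))$ is bounded in $H^{3/8}$ and converges to $g(q)$ in $L^2$, hence weakly in $H^{3/8}$. The integral formula for the fractional Laplacian now gives
\[
\mathcal D=C\iint\frac{\ip{g(q(t))-g(q(t'))}{q(t)-q(t')}}{|t-t'|^{7/4}}\,dt\,dt'.
\]
The numerator is nonnegative, and it vanishes when $t,t'$ lie in the same unit cell. Two cells at distance $k\ge1$ have total weight at most $Ck^{-7/4}$. By~\eqref{eq:Lform}, there is a universal $C_1$ with
\begin{equation}\label{eq:diss}
\mathcal D\le C_1\ip{g}{\Lambda\eta}.
\end{equation}

\emph{Step 3: Stokes' formula.} For a curve $p\in H^1(\R)$ with values in $\X_1$, let $I(p)=\int\ip{g(p)}{p'}\,dt$. For a family of curves $w(\cdot,r)$, integration by parts gives
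\begin{equation}\label{eq:stokes}
\frac{d}{dr}I(w(\cdot,r))=\int\varpi(w_r,w_t)\,dt .
\end{equation}

Fix $r_0\in(0,1]$ and put $\tilde u=u(\cdot,r_0)$. We have $I(u(\cdot,r))\to0$ as $r\to\infty$. Integrate~\eqref{eq:stokes} over $r\ge r_0$, and apply~\eqref{eq:parabola} with $\tau=\theta r^{1/4}/C_1$. Together with~\eqref{eq:diss}, this gives
\begin{equation}\label{eq:deep}
|I(\tilde u)|\le\theta\ip{g}{\Lambda\eta}+\frac{C_1L_1}{\theta}\mathcal A,
\end{equation}
where $\mathcal A=\int_{r_0}^\infty\int r^{-1/4}\|\nabla u\|^2\,dt\,dr$.

Let $p$ be the centered moving average of $q$ over a window of length $r_0$. It traces the polygon through the points $q_k$. Monotonicity along each edge gives
\begin{equation}\label{eq:polygon}
I(p)\le\ip{g}{\Delta\eta}.
\end{equation}
Applying~\eqref{eq:stokes} and~\eqref{eq:curl} to the straight homotopy from $p$ to $\tilde u$ gives
\begin{equation}\label{eq:thin}
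|I(p)-I(\tilde u)|\le4\beta\|\tilde u-p\|_{L^2}\big(\|p'\|_{L^2}+\|\tilde u'\|_{L^2}\big).
\end{equation}

\emph{Step 4: Fourier estimates.} We have $\|\hat q(\omega)\|=s\|\hat\eta(\omega)\|/|\omega|$, where $s$ and $\hat\eta$ are extended periodically. Hence, for any even weight $k(\omega)\ge0$,
\begin{align*}
\int_\R k\|\hat q\|^2\lesssim{}&\int_{-\pi}^{\pi}k\|\hat\eta\|^2\\
&+[\eta]_2\sum_{n\ge1}n^{-2}\sup_{\pi n\le\omega\le3\pi n}k(\omega).
\end{align*}
By~\eqref{eq:Theta}, the weights for $\mathcal A$, $\|\tilde u'\|^2_{L^2}$, and $\|\tilde u-p\|_{L^2}^2$ are at most constant multiples of
\[
|\omega|^{5/4}e^{-r_0|\omega|/4},\quad \omega^2e^{-r_0|\omega|},\quad \min\{1,(r_0|\omega|)^{3/2}\},
\]
respectively. The first of these uses the integrability of $z^{-1/4}\Theta'(z)^2\lesssim z^{-3/4}$ at zero. Summing over $n$ yields
\begin{align*}
\mathcal A&\lesssim[\eta]_{5/4}+r_0^{-1/4}[\eta]_2,\\
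\|\tilde u'\|^2_{L^2}&\lesssim r_0^{-1}[\eta]_2=\|p'\|_{L^2}^2,\\
\|\tilde u-p\|^2_{L^2}&\lesssim r_0^{3/2}[\eta]_{5/4}+r_0[\eta]_2 .
\end{align*}
Write $\alpha=L_1/\theta$. By~\eqref{eq:deep}--\eqref{eq:thin}, the left side of~\eqref{eq:circ} is at least
\[
-C\big((\alpha+\beta r_0^{1/2})[\eta]_{5/4}+(\alpha r_0^{-1/4}+\beta)[\eta]_2\big).
\]
If $\alpha\le\beta$, take $r_0=(\alpha/\beta)^2$. Otherwise take $r_0=1$ and use $[\eta]_2\lesssim[\eta]_{5/4}$. In both cases~\eqref{eq:circ} follows.
\end{proof}

The surface $u$ is only a proof device. The final inequality involves $G$ at the points $q_t$ alone, so it can be applied to the queries of an algorithm.

\section{Accelerated Gradient--Response Iteration \& Global Linear Convergence}

The method solves a sequence of regularized problems. For $\lambda>0$ and a vector $c$, define
\[
\mathcal R_{\lambda,c}(x)\triangleq\Gt(x)+\lambda x-c+N_{\X_1}(x).
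\]
This operator is $\lambda$-strongly monotone, and we denote its zero by $x^\dagger$. A \emph{certified pair} is a pair $(x,v)$ with $v\in\mathcal R_{\lambda,c}(x)$. Every such pair satisfies $\|x-x^\dagger\|\le\|v\|/\lambda$.

Let $K\ge16$ be a universal constant, to be fixed in Lemma~\ref{lem:inner}, and set $B=KL_G$. For $KL_1\le\lambda\le B$, define
\[
\nu=\tfrac12\sqrt{\lambda/B},\qquad V=\Delta^2+\nu^{1/4}\Delta^{7/4}.
\]
Fix an integer $T\ge48/\nu$. Let $\chi_t$ rise linearly from $0$ to $1$ on $[0,T]$, equal $1$ on $[T,2T]$, fall linearly to $0$ on $[2T,3T]$, and vanish elsewhere.

Given a certified pair $(x^\circ,v^\circ)$, set $x_t=x^\circ$ for $t\le0$, and write $\xi_t=x_t-x^\circ$. For $t\ge1$, the \emph{memory iteration} is
\begin{equation}\label{eq:iter}
\begin{aligned}
&q_t=\Pi(2x_{t-1}-x_{t-2}),\\
&B(V\xi)_t+\Gt(q_t)+\lambda x_t-c+w_t=(1-\chi_t)v^\circ,
\end{aligned}
\end{equation}
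with $w_t\in N_{\X_1}(x_t)$. The operator $V$ is causal and has leading coefficient $1+\nu^{1/4}$. The second line therefore defines $x_t$ as the projection of an explicit vector. Each step makes one query, at the feasible point $q_t$.

After $2T$ steps, the iteration returns the average $\bar x$ of the $x_t$ with weights proportional to
\[
\phi_t=\max\{0,\,1-|2t-3T|/T\}.
\]

\begin{lemma}[Memory iteration]\label{lem:inner}
If the universal constant $K$ is large enough, then
\[
\|\bar x-x^\dagger\|\le C(\nu T)^{-3/8}\,\|v^\circ\|/\lambda .
\]
\end{lemma}

\begin{proof}
For the analysis, continue~\eqref{eq:iter} for all $t\ge1$. Let $w^\circ\in N_{\X_1}(x^\circ)$ be the normal vector in the certificate $v^\circ$, and set $q_t=x^\circ$ and $w_t=w^\circ$ for $t\le0$. Define
\begin{gather*}
\eta_t=q_t-x^\circ,\qquad g_t=\Gt(q_t)-\Gt(x^\circ),\\
m_t=w_t-w^\circ,\qquad f_t=\chi_tv^\circ,\qquad e_t=x_t-q_t .
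\end{gather*}
With $W=\lambda+BV$, the iteration reads
\begin{equation}\label{eq:loop}
W\xi+g+m+f=0 .
\end{equation}
Since $x_t\in\X_1$ and $\Pi$ is nonexpansive, $\|e_t\|\le\|(\Delta^2\xi)_t\|$. We will pair~\eqref{eq:loop} with $M\xi$, where
\[
M=\Delta+Q,\quad Q=\theta\Lambda+\frac{s^2}{16}+\frac1T,\quad \theta=\frac{\nu^{1/4}}{16}.
\]

\emph{Step 1: the linear part.} Direct calculation gives
\[
\operatorname{Re}(W\overline M)\ge\lambda Q+Bs^2\big(\tfrac12s^2+\nu^{1/4}\Lambda\big)-BQ|V| .
\]
If $s\le\nu$, then $|V|\le2\nu^2$, so $BQ|V|\le\lambda Q/2$. If $s\ge\nu$, then $|V|\le2s^2$ and, by~\eqref{eq:Lambda}, $1/T\le\theta\Lambda$. In that case $Q|V|\le s^2(s^2/8+\nu^{1/4}\Lambda/4)$. In both cases,
\begin{equation}\label{eq:Phi}
\operatorname{Re}(W\overline M)\ge\Phi\triangleq\frac{\lambda Q}{2}+\frac B4\big(s^4+\nu^{1/4}s^{11/4}\big).
\end{equation}

Define the energy $\En=\frac1{2\pi}\int\Phi\|\hat\xi\|^2$. Since $\lambda=4B\nu^2$, we have $\Phi\ge\frac{B}{24}(\nu^{9/4}s^{3/4}+\nu^{1/4}s^{11/4})$. Consequently,
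\begin{equation}\label{eq:control}
\begin{gathered}
{}[\xi]_j\le\frac{24\,\En}{B\nu^{3-j}}\quad\text{for }\tfrac34\le j\le\tfrac{11}4,\\
[\xi]_4\le4\En/B,\qquad[\xi]_0\le2T\En/\lambda .
\end{gathered}
\end{equation}

We do not yet know that $\xi$ is square-summable. Fix $t_1>3T$. In Steps 2 and 3, replace $(x_t,q_t,w_t)$ by $(x^\circ,x^\circ,w^\circ)$ for all $t>t_1$. The bound $\|e\|^2\le[\xi]_4$ remains valid.

\emph{Step 2: the nonlinear parts.} We have $\ip{w_t}{x_t-x_{t-1}}\ge0$ for every $t$, and $\sum_t(\Delta\xi)_t=0$. Hence $\ip{m}{\Delta\xi}\ge0$. Monotonicity of the normal cone and~\eqref{eq:Lform} give $\ip{m}{Q\xi}\ge0$. Thus
\begin{equation}\label{eq:normal}
\ip{m}{M\xi}\ge0 .
\end{equation}

Each of the three terms of $Q$ contributes a nonnegative amount to $\ip{g}{Q\eta}$. Theorem~\ref{thm:circ}, applied with $\theta/2$, therefore gives
\[
\ip{g}{M\eta}\ge\tfrac12\ip{g}{Q\eta}-C\Big(\frac{L_1}{\theta}[\eta]_{5/4}+\beta[\eta]_2\Big).
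\]
Applying~\eqref{eq:coco} term by term gives $\ip{g}{Qg}\le10L_G\ip{g}{Q\eta}$. Since $Q\le1$, we also have $|M|^2\le2s^2+2Q^2\le34Q$. Hence
\begin{align*}
|\ip{g}{Me}|&\le\sqrt{340L_G\ip{g}{Q\eta}}\,\|e\|\\
&\le\tfrac12\ip{g}{Q\eta}+170L_G[\xi]_4 .
\end{align*}

Now $\xi=\eta+e$, and $[\eta]_j\lesssim[\xi]_j+[\xi]_4$ for $j\in\{5/4,2\}$. The parameter choices imply
\[
\frac{L_1}{\theta}\le\frac{64B\nu^{7/4}}{K},\qquad \beta\le\frac{2B\nu}{\sqrt K},\qquad L_G=\frac BK .
\]
Combining these estimates with~\eqref{eq:control} gives $\ip{g}{M\xi}\ge-CK^{-1/2}\En$. Fix $K$ large enough that
\begin{equation}\label{eq:gpart}
\ip{g}{M\xi}\ge-\En/2 .
\end{equation}

\emph{Step 3: the energy bound.} The forcing satisfies $[f]_0\le3T\|v^\circ\|^2$ and $[f]_2=2\|v^\circ\|^2/T$. H\"older's inequality then gives $[f]_{3/4}\lesssim T^{1/4}\|v^\circ\|^2$. Also, $|M|^2/\Phi\le4(Ts^2+Q)/\lambda$. By Cauchy--Schwarz,
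\begin{equation}\label{eq:force}
|\ip{f}{M\xi}|\le C\sqrt{\En_0\,\En},\quad \En_0\triangleq(\nu T)^{1/4}\frac{\|v^\circ\|^2}{\lambda}.
\end{equation}

The truncated sequences satisfy~\eqref{eq:loop} for $t\le t_1$. For $t>t_1$, its left side equals $B(V\xi)_t$. Pairing with $M\xi$ and using \eqref{eq:Phi} and \eqref{eq:normal}--\eqref{eq:force}, we obtain
\begin{equation}\label{eq:energy}
\tfrac12\En\le C\sqrt{\En_0\,\En}+Z,
\end{equation}
where $Z=B\sum_{t>t_1}\ip{(V\xi)_t}{(M\xi)_t}$.

The coefficients of $V$ decay as $k^{-11/4}$, those of $M$ are summable, and $\X_1$ is bounded. Each term of $Z$ is thus bounded by a fixed multiple of $(t-t_1)^{-7/4}$, and $Z$ is bounded uniformly in $t_1$. By~\eqref{eq:energy} and the last bound in~\eqref{eq:control}, the untruncated sequence $\xi$ belongs to $\ell_2$. Its truncations then converge to it in $\ell_2$, which implies $Z\to0$ as $t_1\to\infty$. For the untruncated sequence, we conclude that
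\begin{equation}\label{eq:Ebound}
\En\lesssim\En_0 .
\end{equation}

\emph{Step 4: distance to the solution.} For $T\le t\le2T$, the right side of the second line of~\eqref{eq:iter} is zero. Subtract the equation for $x^\dagger$, and take the inner product with $x_t-x^\dagger$. By~\eqref{eq:coco},
\[
\ip{\Gt(q_t)-\Gt(x^\dagger)}{x_t-x^\dagger}\ge-\tfrac52L_G\|e_t\|^2 .
\]
Using also monotonicity of the normal cone, we get
\begin{equation}\label{eq:window}
\lambda\|x_t-x^\dagger\|^2\le\tfrac52L_G\|e_t\|^2-B\ip{(V\xi)_t}{x_t-x^\dagger}.
\end{equation}

Multiply by $\phi_t$ and sum. Write $V=\Delta(\Delta+\nu^{1/4}\Delta^{3/4})$, and move the first factor $\Delta$ by summation by parts. Since $|\phi_t-\phi_{t+1}|\le2/T$,
\begin{align*}
&\Big|\sum_t\phi_t\ip{(V\xi)_t}{x_t-x^\dagger}\Big|\lesssim\big([\xi]_2+\nu^{1/2}[\xi]_{3/2}\big)^{1/2}\\
&\hspace{5em}\times\Big([\xi]_2+\frac{[\xi]_0}{T^2}+\frac{\|x^\circ-x^\dagger\|^2}{T}\Big)^{1/2}.
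\end{align*}
By~\eqref{eq:control}, \eqref{eq:Ebound}, $\nu T\ge1$, and $\|x^\circ-x^\dagger\|\le\|v^\circ\|/\lambda$, each bracket is at most $C\En_0/(B\nu)$. Also, $L_G\|e\|^2\lesssim\En_0$. Therefore
\[
\lambda\sum_t\phi_t\|x_t-x^\dagger\|^2\lesssim\En_0/\nu .
\]
Since $\sum_t\phi_t\ge T/4$, Jensen's inequality gives $\|\bar x-x^\dagger\|^2\lesssim(\nu T)^{-3/4}\|v^\circ\|^2/\lambda^2$.
\end{proof}

The term $\Delta^2$ in $V$ supplies momentum. The fractional term adds just enough damping, on every time scale up to $1/\nu$, to offset the circulation allowed by Theorem~\ref{thm:circ}.

Lemma~\ref{lem:inner} converts a small residual into a smaller distance. The next lemma converts back without a logarithmic loss.

\begin{lemma}[Certified solver]\label{lem:solve}
For $\lambda\ge KL_1$, there is a procedure $\mathsf{Solve}(\lambda,c,a)$ that, from any $a\in\X_1$, returns a certified pair $(x,v)$ with
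\begin{equation}\label{eq:solve}
\|v\|\le\tfrac14\lambda\|a-x^\dagger\|.
\end{equation}
It makes at most $C(1+\sqrt{B/\lambda})$ queries.
\end{lemma}

\begin{proof}
If $\lambda>B$, return
\[
x=\Pi\big((c-\Gt(a))/\lambda\big),\qquad v=\Gt(x)-\Gt(a).
\]
This pair is certified. The map $a\mapsto x$ is nonexpansive and fixes $x^\dagger$. Hence $\|v\|\le2L_G\|x-a\|\le4L_G\|a-x^\dagger\|$, which gives~\eqref{eq:solve}.

For $\lambda\le B$, we argue by induction, assuming the result for $16\lambda$. Define $\mathsf{Certify}(a)$ by computing
\[
(x,v')=\mathsf{Solve}(16\lambda,\,c+15\lambda a,\,a)
\]
and returning $(x,v)$ with $v=v'-15\lambda(x-a)$. This pair is certified for $\mathcal R_{\lambda,c}$. The zero $x'$ of $\mathcal R_{\lambda,c}+15\lambda(\cdot-a)$ satisfies $\|a-x'\|\le\|a-x^\dagger\|$ by monotonicity. Moreover, $\|v'\|\le4\lambda\|a-x'\|$, and so $\|x-x'\|\le\|a-x'\|/4$. It follows that
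\[
\|v\|\le23\lambda\|a-x^\dagger\|.
\]

The procedure $\mathsf{Solve}(\lambda,c,a)$ now has three stages.
\begin{enumerate}
\item Compute $(x^\circ,v^\circ)=\mathsf{Certify}(a)$.
\item Run the memory iteration with $T=\lceil K'/\nu\rceil$. By Lemma~\ref{lem:inner}, a universal $K'\ge48$ ensures that $\|\bar x-x^\dagger\|\le\|v^\circ\|/(4\cdot23^2\lambda)$.
\item Return $\mathsf{Certify}(\bar x)$.
\end{enumerate}
Multiplying the three bounds gives~\eqref{eq:solve}.

The query count satisfies $\mathcal N(\lambda)\le2\mathcal N(16\lambda)+C\sqrt{B/\lambda}$ for $\lambda\le B$, and $\mathcal N(\lambda)=2$ otherwise. Level $j$ of the recursion costs at most $C2^{-j}\sqrt{B/\lambda}$. There are $O((B/\lambda)^{1/4})$ leaves. Summing proves the claim.
\end{proof}

The complete method uses $\lambda=KL_1$ and $\bar\lambda=\lambda+L_1$:
\begin{equation}\label{eq:outer}
\begin{aligned}
(p^k,v^k)&=\mathsf{Solve}(\lambda,\bar\lambda x^k,x^k),\\
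x^{k+1}&=\Pi\big(p^k-v^k/\bar\lambda\big).
\end{aligned}
\end{equation}

\begin{theorem}[Global linear convergence]\label{thm:upper}
Under Assumptions~\ref{a:sets}--\ref{a:mono}, the iterates~\eqref{eq:outer} satisfy
\[
\|x^k-x^\star\|^2\le(1-\mu/\bar\lambda)^k\|x^0-x^\star\|^2
\]
for every $x^0\in\X_1$. For $\varepsilon\le1/2$, relative accuracy $\varepsilon$ is reached with at most
\[
C\,\frac{\sqrt{L_1(L_1+L_{12}L_2)}}{\mu}\,\log\frac1\varepsilon
\]
response queries, gradient evaluations, and projections.
\end{theorem}

\begin{proof}
The operator used in step $k$ is $G+N_{\X_1}+\bar\lambda(\cdot-x^k)$. Let $x^\dagger$ be its zero. By~\eqref{eq:solve}, $\|p^k-x^\dagger\|\le\|x^k-x^\dagger\|/4$. Hence $\|x^k-x^\dagger\|\le\frac43\|x^k-p^k\|$, and $\|v^k\|\le\frac13\bar\lambda\|x^k-p^k\|$.

Put $x^+=p^k-v^k/\bar\lambda$. Then $\bar\lambda(x^k-x^+)$ belongs to $(G+N_{\X_1})(p^k)$. Strong monotonicity gives
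\begin{align*}
&\|x^k-x^\star\|^2-\|x^+-x^\star\|^2\\
&=\|x^k-p^k\|^2-\|x^+-p^k\|^2+2\ip{x^k-x^+}{p^k-x^\star}\\
&\ge\tfrac89\|x^k-p^k\|^2+\frac{2\mu}{\bar\lambda}\|p^k-x^\star\|^2
\ \ge\ \frac{\mu}{\bar\lambda}\|x^k-x^\star\|^2 .
\end{align*}
Projection does not increase the distance to $x^\star$. Thus $O((L_1/\mu)\log(1/\varepsilon))$ outer steps suffice. By Lemma~\ref{lem:solve}, each costs $O(\sqrt{L_G/L_1})$ queries.
\end{proof}

The corresponding response satisfies $\|\BR(x^k)-\BR(x^\star)\|\le L_2\|x^k-x^\star\|$, so both components of the equilibrium are recovered.

\section{Optimality of the Query Bound}

We now allow any deterministic method. It knows $J_1$, both feasible sets, and all constants. It may compute without limit and choose its queries adaptively.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $2\mu\le L_1\le L_{12}L_2$, and let $N\ge1$. In a sufficiently large dimension, take $\X_1$ to be the unit ball, $\X_2$ a sufficiently large ball, and
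\[
J_1(x,y)=\tfrac12L_1\|x\|^2+L_{12}\ip{x}{y}.
\]
For every deterministic method that makes $N$ queries, there is a quadratic $J_2$ such that Assumptions~\ref{a:sets}--\ref{a:mono} hold and the output $\hat x$ satisfies
\[
\|\hat x-x^\star\|\ge\frac14\exp\Big(-\frac{8\mu N}{\sqrt{L_1L_{12}L_2}}\Big).
\]
\end{theorem}

\begin{proof}
Put
\[
\ell=L_{12}L_2,\quad \sigma=\frac\ell4,\quad d=\frac{\sqrt{L_1\ell}}4\le\sigma,\quad A=L_1-\mu .
\]
Let $u_1,\dots,u_n$ be orthonormal vectors in $\R^{n+N+1}$, with $n>N$ chosen below. Define $U$ by $Uu_j=u_{j+1}$ for $j<n$, and let it vanish on $u_n$ and on the orthogonal complement of all the $u_j$. Set
\begin{gather*}
H=\mu I+\tfrac\sigma2(2I-U-U^\top),\qquad S=\tfrac d2(U^\top-U),\\
\Gamma=\mu I+H+S=(2\mu+\sigma)I-pU-qU^\top,
\end{gather*}
where $p=(\sigma+d)/2$ and $q=(\sigma-d)/2$.

Let $w$ have coordinates $w_j=\ip{w}{u_j}$, with $w_0=w_{n+1}=0$. Then
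\[
\|Sw\|^2\le d^2\sum_{j=0}^n(w_{j+1}-w_j)^2\le\frac{2d^2}{\sigma}\ip{Hw}{w}.
\]
Since $2d^2/\sigma=L_1/2\le A$,
\begin{equation}\label{eq:SH}
\|Sw\|^2\le A\ip{Hw}{w}.
\end{equation}

\emph{Step 1: the game.} For a constant $\alpha>0$ chosen below, define
\begin{gather*}
Y(x)=\big((\Gamma-L_1I)x-\alpha p\,u_1\big)/L_{12},\\
R=AI+H,\qquad D=L_{12}^2R^{-1},\\
J_2(x,y)=\tfrac12\ip{D(y-Y(x))}{y-Y(x)}.
\end{gather*}
We have $\|\Gamma-L_1I\|\le|2\mu+\sigma-L_1|+\sigma\le\ell$, so $Y$ is $L_2$-Lipschitz. Let $\X_2$ be the centered ball of radius $L_2+\alpha p/L_{12}$. Then $\BR=Y$ on $\X_1$, and
\[
G(x)=\Gamma x-\alpha p\,u_1 .
\]

To check monotonicity, let $(x,y)$ denote the difference of two profiles. Define $e$ and $w$ by
\begin{equation}\label{eq:ew}
L_{12}y=(\Gamma-L_1I)x+Re,\qquad w=x+e .
\end{equation}
The corresponding differences of $F_1$ and $F_2$ are $\Gamma x+Re$ and $L_{12}e$. Since $\Gamma-L_1I=H+S-AI$ and $S$ is skew, the left side of Assumption~\ref{a:mono} equals $\mu\|x\|^2+\mathcal Q$, where
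\begin{equation}\label{eq:Qform}
\begin{aligned}
\mathcal Q&=\ip{Hw}{w}+\ip{e}{Sw}+A\|e\|^2\\
&\ge\tfrac12\big(\ip{Hw}{w}+A\|e\|^2\big).
\end{aligned}
\end{equation}
The inequality follows from~\eqref{eq:SH}. Thus all four assumptions hold.

\emph{Step 2: the equilibrium.} Let $\rho\in(0,1)$ solve $q\rho^2-(2\mu+\sigma)\rho+p=0$. Equivalently, $(1-\rho)(p-q\rho)=2\mu\rho$. Since $p-q\rho\ge d$,
\[
\rho\ge(1+2\mu/d)^{-1}\ge\exp\big(-8\mu/\sqrt{L_1\ell}\big).
\]
Choose $\alpha$ so that the infinite sequence $(\alpha\rho^j)_{j\ge1}$ has norm $1/2$.

The vector $\tilde x=\alpha\sum_{j\le n}\rho^ju_j$ satisfies $G(\tilde x)=\alpha q\rho^{n+1}u_n$. By strong monotonicity, the zero of $G$ lies within $\alpha q\rho^{n+1}/\mu$ of $\tilde x$. For large $n$, this zero lies in $\X_1$, so it is $x^\star$. Its projection on the span of $u_{N+1},\dots,u_n$ then has norm at least $\rho^N/4$. The choice of $n$ does not depend on the vectors $u_j$.

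\emph{Step 3: choosing the vectors.} After the $t$th query is submitted, choose $u_t$ orthogonal to all queries so far and to $u_1,\dots,u_{t-1}$. Every later $u_j$ will also be orthogonal to that query. Since $\Gamma$ is tridiagonal on the span of the $u_j$ and scalar on its complement, the answer is determined by the query and $u_1,\dots,u_t$.

After the method returns $\hat x$, choose $u_{N+1},\dots,u_n$ orthogonal to the earlier vectors, all queries, and $\hat x$. The dimension is large enough for these choices. The resulting game is consistent with every answer, and $\|\hat x-x^\star\|\ge\rho^N/4$.
\end{proof}

Starting from $x^0=0$, we have $\|x^0-x^\star\|\le1$. Also, $L_G\le2L_{12}L_2$ in the regime of Theorem~\ref{thm:lower}. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore match up to a universal constant for $\varepsilon\le1/8$.

\begin{corollary}[Dependence on the condition number]\label{cor:kappa}
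Let $\kappa\ge216$ and $\varepsilon\le1/8$. Consider games of any dimension that satisfy Assumption~\ref{a:sets} and have a strongly monotone Lipschitz pseudo-gradient with condition number at most $\kappa$. The optimal worst-case number of response queries for a deterministic method to reach relative accuracy $\varepsilon$ is
\[
\Theta\big(\kappa^{3/2}\log(1/\varepsilon)\big).
\]
\end{corollary}

\begin{proof}
If $F$ is $\mu$-strongly monotone and $L$-Lipschitz, the assumptions hold with $L_1=L_{12}=L$ and $L_2=L/\mu$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with these same parameters and $L/\mu=\kappa/108$. It remains to bound the condition number of the constructed game. Here $\ell=L^2/\mu$ and $\mu I\preceq H\preceq\ell I$. By~\eqref{eq:ew},
\[
Ly=(H+S-AI)w+(2AI-S)e .
\]
By~\eqref{eq:SH}, each of $\|Hw\|^2$, $\|Sw\|^2$, and $A^2\|w\|^2$ is at most $\ell\ip{Hw}{w}$. Each of $A^2\|e\|^2$ and $\|Se\|^2$ is at most $\ell A\|e\|^2$. With~\eqref{eq:Qform}, this gives $\mu\|y\|^2\le36\mathcal Q$. Hence $F$ is $(\mu/36)$-strongly monotone.

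Next, \eqref{eq:SH} gives $\|Sw\|\le\|Rw\|/2$, so $\|R^{-1}S\|=\|SR^{-1}\|\le1/2$. The four blocks of $\nabla F$ are $LI$, $LI$, $-LR^{-1}(H-AI+S)$, and $D$. Their norms are at most $L$, $L$, $3L/2$, and $2L$. Thus $F$ is $3L$-Lipschitz, and its condition number is at most $108L/\mu=\kappa$.
\end{proof}

In the worst case, an exact best response is therefore less useful to Player~1 than one gradient of Player~2's cost. Replacing gradients by responses costs a factor of order $\sqrt\kappa$ over the extragradient bound, and no deterministic method avoids this.

\section{Example}

We illustrate the bound with a saturating opponent similar to the one in~\cite{RMN}. Let $\X_1$ be any convex body in $\R^n$, and let $\X_2=[-0.9,0.9]^n$. For a vector $a$, a coupling strength $\gamma>0$, and a matrix $E$ unknown to Player~1, take
\begin{align*}
J_1(x,y)&=\tfrac12\|x-a\|^2+\gamma\ip{x}{y},\\
J_2(x,y)&=\sum_i\int_0^{y_i}\operatorname{atanh}(r)\,dr-\ip{Ex}{y}.
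\end{align*}
The response is the coordinatewise hyperbolic tangent of $Ex$, clipped to $\X_2$.

Suppose that $\|E-\gamma I\|\le2\sqrt{1-\mu}$ for some $\mu\in(0,1)$. Since $J_2$ is $1$-strongly convex in $y$, Assumption~\ref{a:mono} holds. The other constants are $L_1=1$, $L_{12}=\gamma$, and $L_2=\gamma+2$, so $L_G=(\gamma+1)^2$.

For $\gamma\ge3$, the dominance condition fails. If $E$ is not symmetric, $G$ is in general not a gradient. Theorem~\ref{thm:upper} nevertheless finds the equilibrium with $O(\gamma\mu^{-1}\log(1/\varepsilon))$ queries. The count grows linearly in the coupling strength, although the Lipschitz bound $L_G$ grows quadratically.

\section{Conclusion}

This paper determined the deterministic, dimension-free query complexity of Nash seeking in strongly monotone games when one player is visible only through its best responses. The answer is $\Theta(\kappa^{3/2}\log(1/\varepsilon))$. The upper bound follows from a parabolic restriction on the reduced Jacobian and the resulting circulation inequality. A quadratic game shows that the bound is sharp. The constants in the algorithm have not been optimized, and the analysis assumes exact responses. Randomized lower bounds and the error tolerance of the accelerated method are not addressed here.

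\end{document}
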